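# A Short Proof of Submodularity for Single-Step Diffusion History Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a snapshot of a discrete-time diffusion on a graph, we may ask for the most likely snapshot one step earlier. Sefer and Kingsford showed that the log-likelihood of this problem is a non-monotone submodular function of one binary variable per node. We give a shorter proof for the SI, SIR, SIRS, SEIR and SEIRS models, on every directed graph and for all transition probabilities in $[0,1]$. We write the likelihood as a product of factors of a single type, and one algebraic identity handles them all. The list of models cannot be extended to SIS or SEIS, where a three-node example violates submodularity however the binary variables are oriented. If we instead use one variable per node, time and state, the same identity expresses multi-step reconstruction in all seven models as submodular maximization over the bases of a partition matroid.

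**Keywords:** Diffusion; SEIRS Dynamics; Submodularity; Noisy-OR

## 1. Introduction

An epidemic or a rumor is often observed only after it has spread. Its earlier states must then be inferred from snapshots. Sefer and Kingsford (2014, 2016) proposed to do this by stepping backwards in time, maximizing a likelihood at each step. We refer to their journal manuscript as SK. Its main structural result, SK Theorem 4.1, states that the single-step log-likelihood is non-monotone submodular for SEIRS-type models other than SIS.

The proof in SK sorts the objective into linear terms, three kinds of quadratic terms, and higher-order terms. The higher-order terms are split again, according to whether the added variable occurs inside or outside a logarithm and whether the outside variable is switched on. In this paper, we remove these distinctions by working with the likelihood before taking logarithms. For a binary variable $x$,

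$$(1-Q)^x=1-xQ,$$

so the outside variable becomes one more factor of the product $Q$. After this step every factor of the likelihood has the same form, and a single calculation finishes the proof.

That calculation has a known origin. Infection by independent contacts is a *noisy-OR* gate (Pearl, 1988). Two causes of an active noisy-OR gate satisfy a $2\times2$ determinant inequality called *negative product synergy* (Wellman and Henrion, 1993; Druzdzel and Henrion, 1993, Section 5). We apply this inequality to two blocks of variables, and we do not claim it as new. Moving $x$ into the product resembles the familiar device of modeling persistence by a self-loop that always transmits. Our contribution is to put the entire SK likelihood into a form where this one inequality suffices.

A related line of work is *Graph Inference*, where the edges are unknown. There, cascade log-likelihoods become concave after a change of variables (Netrapalli and Sanghavi, 2012), and certain posteriors are log-submodular in the edges (Chen, Crawford and Karbasi, 2016). Concavity also shows that $\log(1-Q)$ is submodular in our setting, but the outside variable, the quadratic terms and the zero probabilities then need further arguments. Later methods for *History Reconstruction* use sampling or mean-field inference (Qiu et al., 2023; Göktürk, 2026). We know of no published proof of the SK theorem other than the original.

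Our results are:

- A self-contained proof of SK Theorem 4.1 for SI, SIR, SIRS, SEIR and SEIRS, which covers probabilities $0$ and $1$ without limits or extra cases (Theorem 4.1);
- A counterexample for SIS and SEIS (Theorem 4.2). SK mention SEIS in their introduction but omit it from the list of models in their Section 2. If their theorem is read as including SEIS, that case is false, and we prove all the others;
- A submodular formulation over partition matroid bases for all seven models and any number of steps (Theorem 5.1).

## 2. SEIRS Diffusion Dynamics

Let $G$ be a finite directed graph on node set $V$, and let $P(v)$ be the set of predecessors of $v$. We discard self-loops, since they cannot transmit to a susceptible node. Each node is Susceptible ($S$), Exposed ($E$), Infected ($I$) or Recovered ($R$). The snapshot $D_t=(S_t,E_t,I_t,R_t)$ partitions $V$ by state at time $t$.

The name of a model lists its states in order. In one step a node either keeps its state or advances to the next one. A final $S$ in the name closes the cycle, and otherwise the last state is absorbing. Let $Z$ be the state that follows $S$. Thus $Z=E$ if the model has an exposed state, and $Z=I$ if it does not.

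Given $D_t$, the nodes move independently. A susceptible node $v$ remains susceptible with probability

$$Q_v=\prod_{u\in P(v)\cap I_t}(1-p_{uv}),$$

and enters $Z$ otherwise. A node in state $a\ne S$ moves to state $b$ with a probability $\pi_v(a,b)$ that does not depend on the other nodes. For convenience we set $\pi_v(S,S)=\pi_v(S,Z)=1$, and $\pi_v(S,b)=0$ for every other $b$. The probability that $v$ moves from $a$ to $b$ is then

$$\pi_v(a,b)\cdot\begin{cases}Q_v & \text{if }(a,b)=(S,S),\\ 1-Q_v & \text{if }(a,b)=(S,Z),\\ 1&\text{otherwise.}\end{cases}\tag{1}$$

The parameters may vary over nodes and edges, and may equal $0$ or $1$.

## 3. Single-Step Reconstruction Problem

**Problem 1.** Given $G$, the model and a snapshot $D_j$, find a snapshot $D_{j-1}$ that maximizes $\Pr(D_j\mid D_{j-1})$.

Consider SI, SIR, SIRS, SEIR or SEIRS. Each node has at most two possible states at time $j-1$, so one binary variable $x_v$ describes it. Table 1 gives the variables, oriented as in the proof of SK Theorem 4.1.

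| State at $j$ | State at $j-1$ if $x_v=0$ | State at $j-1$ if $x_v=1$ | Name of $x_v$ in SK |
|---|---|---|---|
| $S$ | $S$ | $R$ | $r_{v,j-1}$ |
| $E$ | $E$ | $S$ | $s_{v,j-1}$ |
| $I$ | $I$ | $E$ if $Z=E$; otherwise $S$ | $e_{v,j-1}$ or $s_{v,j-1}$ |
| $R$ | $I$ | $R$ | $r_{v,j-1}$ |

**Table 1.** Binary variables for a single step.

In SI, SIR and SEIR no node returns to $S$, so we fix $x_v=0$ for $v\in S_j$. Let $U$ be the set of nodes whose variables are free. We identify an assignment with the set $X=\{v\in U:x_v=1\}$ and write $\bar x=1-x$. The likelihood and the objective are

$$\mathcal L(X)=\Pr(D_j\mid D_{j-1}),\qquad F(X)=\log\mathcal L(X),$$

with $\log 0=-\infty$. An assignment that is impossible under the model has $F(X)=-\infty$.

We call $F$ *submodular* if

$$F(A)+F(B)\ge F(A\cup B)+F(A\cap B)\quad\text{for all }A,B\subseteq U.\tag{2}$$

For $A\subseteq B$ and $v\notin B$, applying (2) to $A\cup\{v\}$ and $B$ gives the diminishing-returns inequality used in SK, whenever its differences are defined.

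## 4. Non-monotone Submodularity of a Single Step

### 4.1. Expressing the likelihood

By Table 1, node $u$ is infected at time $j-1$ exactly when $u\in I_j\cup R_j$ and $x_u=0$. Writing $N(v)=P(v)\cap(I_j\cup R_j)$, we have

$$Q_v=\prod_{u\in N(v)}(1-p_{uv}\bar x_u).$$

Let $c_v(x_v)\in[0,1]$ be $\pi_v(a,b)$, where $a$ and $b$ are the states of $v$ at times $j-1$ and $j$. Let $Z_j$ be the set of nodes in state $Z$ at time $j$. Multiplying (1) over all nodes, with $0^0=1$, gives

$$\mathcal L(X)=\prod_{v\in V}c_v(x_v)\ \prod_{v\in S_j}Q_v^{\,\bar x_v}\ \prod_{v\in Z_j}(1-Q_v)^{x_v}.\tag{3}$$

This is the likelihood of SK equations (11)–(15) in our notation. The proof of submodularity uses nothing about the functions $c_v$ except that their values lie in $[0,1]$.

### 4.2. Proving submodularity

A *monotone product* is a function

$$g(X)=\kappa\prod_{u\in U}g_u(x_u),\qquad \kappa\in[0,1],\quad g_u:\{0,1\}\to[0,1],$$

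in which the $g_u$ are all nondecreasing or all nonincreasing. Constant $g_u$ are allowed.

**Theorem 4.1.** *For SI, SIR, SIRS, SEIR and SEIRS, the objective $F$ is submodular for every graph, every snapshot $D_j$ and all transition probabilities in $[0,1]$. Each of these models has instances in which $F$ is neither nondecreasing nor nonincreasing.*

*Proof.* Since $x_v$ is binary, we can rewrite (3) as

$$\mathcal L(X)=\prod_{v\in V}c_v(x_v)\ \prod_{v\in S_j}\prod_{u\in N(v)}(1-p_{uv}\bar x_u\bar x_v)\ \prod_{v\in Z_j}(1-x_vQ_v).\tag{4}$$

Every factor in (4) is $1-g$ for a monotone product $g$. Indeed, $1-c_v(x_v)$ depends on only one variable, the factors of $p_{uv}\bar x_u\bar x_v$ are nonincreasing, and the factors of $x_vQ_v$ are nondecreasing.

Now let $f=1-g$ for any monotone product $g$, and fix $A,B\subseteq U$. For $i\in\{0,1\}$, put

$$a_i=\prod_{u\in A\setminus B}g_u(i),\qquad b_i=\prod_{u\in B\setminus A}g_u(i).$$

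The remaining factors of $g$ have the same product $K\ge0$ on $A$, $B$, $A\cup B$ and $A\cap B$. Hence

$$\begin{aligned}
&f(A)f(B)-f(A\cup B)f(A\cap B)\\
&\quad=(1-Ka_1b_0)(1-Ka_0b_1)-(1-Ka_1b_1)(1-Ka_0b_0)\\
&\quad=K(a_1-a_0)(b_1-b_0)\ \ge\ 0,
\end{aligned}\tag{5}$$

because the two differences are both nonnegative or both nonpositive. All factors in (4) are nonnegative, so we may multiply their inequalities to obtain

$$\mathcal L(A)\mathcal L(B)\ge\mathcal L(A\cup B)\mathcal L(A\cap B).$$

Taking logarithms proves (2).

For non-monotonicity, take a path $u\to v\to w$ with $u,v\in I_j$ and $w\in S_j$. Let $\pi_v(I,I)=\rho$, where $\rho=1$ in SI and $\rho=3/4$ in the other models. Let every other free probability except $p_{vw}$ be $1/2$. Then

$$\frac{\mathcal L(\{v\})}{\mathcal L(\emptyset)}=\frac{1}{2\rho(1-p_{vw})}.$$

This ratio is below $1$ for $p_{vw}=1/4$ and above $1$ for $p_{vw}=3/4$. The disjoint union of these two instances is the required example. □

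### 4.3. The SIS and SEIS models

In SIS and SEIS, a node of $S_j$ was either susceptible or infected at time $j-1$. Its variable therefore controls both whether it can receive the infection and whether it can transmit it. This breaks submodularity.

**Theorem 4.2.** *For each of SIS and SEIS, there is a three-node instance in which the single-step log-likelihood is not submodular, however the two possible earlier states of each node are labeled by $0$ and $1$.*

*Proof.* Take a directed triangle with $S_j=V$ and all free probabilities equal to $1/2$. Suppose that $J$ is the infected set at time $j-1$. Every node of $J$ must return to $S$, and every edge leaving $J$ must fail to transmit. The likelihood is therefore $1$, $1/4$ or $1/8$ for $|J|=0$, $1$ or $2$, respectively.

Two of the three nodes, say $u$ and $v$, use the same label for $I$. Let $A$ and $B$ encode $J=\{u\}$ and $J=\{v\}$. Then $A\cup B$ and $A\cap B$ encode $\{u,v\}$ and $\emptyset$ in some order, so

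$$\mathcal L(A)\mathcal L(B)=\tfrac1{16}<\tfrac18=\mathcal L(A\cup B)\mathcal L(A\cap B).\qquad\square$$

## 5. Reconstruction over Several Steps

SK treat SIS (their Theorem 4.2) and the history between two snapshots (their Theorem 4.4) by adding variables and matroid constraints. Identity (5) gives such a formulation for both tasks at once, and it includes SEIS.

Fix times $j<k$. For each node $v$, time $t\in\{j,\dots,k\}$ and state $a$ of the model, let the binary variable $x_{v,t,a}$ indicate that $v$ is in state $a$ at time $t$. At observed times these variables are constants. An assignment is *valid* if it selects exactly one state for each pair $(v,t)$. The valid assignments of the free variables are the bases of a partition matroid.

**Theorem 5.1.** *For each of SI, SIS, SIR, SIRS, SEIR, SEIS and SEIRS, there is an explicit submodular function of the free variables, with values in $[-\infty,0]$, that equals $\sum_{t=j}^{k-1}\log\Pr(D_{t+1}\mid D_t)$ on every valid assignment.*

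*Proof.* For each $v\in V$ and $j\le t<k$, take the factors

$$\begin{aligned}
&1-\bigl(1-\pi_v(a,b)\bigr)\,x_{v,t,a}\,x_{v,t+1,b}&&\text{for all states }a,b,\\
&1-p_{uv}\,x_{u,t,I}\,x_{v,t,S}\,x_{v,t+1,S}&&\text{for all }u\in P(v),\\
&1-\prod_{a\ne S}\bar x_{v,t,a}\prod_{b\ne Z}\bar x_{v,t+1,b}\prod_{u\in P(v)}(1-p_{uv}x_{u,t,I}).
\end{aligned}$$

Consider a valid assignment in which $v$ moves from $a$ to $b$. The factors in the first line multiply to $\pi_v(a,b)$. Those in the second line multiply to $Q_v$ if $(a,b)=(S,S)$, and to $1$ otherwise. The third line equals $1-Q_v$ if $(a,b)=(S,Z)$, and $1$ otherwise. Together they give (1).

Each factor is one minus a monotone product, nondecreasing in the first two lines and nonincreasing in the third. This remains true after the observed variables are fixed. By (5), the logarithm of the product of all the factors is submodular. □

Observing only $D_k$ with $k=j+1$ gives the single-step problem, and observing $D_j$ and $D_k$ gives the problem between two snapshots. Impossible histories have value $-\infty$, so no further consistency constraints are needed. The function constructed here is our own extension to invalid assignments. We make no claim about the extensions written in SK.

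## 6. Conclusions

For SI, SIR, SIRS, SEIR and SEIRS, the single-step likelihood is a product of factors $1-g$ with $g$ a monotone product, and submodularity follows from identity (5). With one variable per node, the statement fails for SIS and SEIS. With one variable per node, time and state, the same identity covers all seven models over the bases of a partition matroid. These results concern the structure of the objective. Approximation ratios for submodular maximization generally require nonnegativity as well, and we do not address them here.
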